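# Directed Exploration with Function Approximation Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

$E$-values direct exploration with a statistic no larger than the value function, and in finite MDPs this much memory supports a PAC-MDP guarantee. We prove that the guarantee does not extend to function approximation in general, for $E$-values or for any other method. We construct MDPs whose optimal action-value function is linear in $d+1$ features and whose transitions pass through at most $\ln d$ latent states. Such MDPs can be learned from polynomially many samples, yet every agent with $d^{2-\omega}$ bits of memory needs superpolynomially many steps to earn its first reward. We also treat MDPs whose transitions are governed by a single neuron. For these, memory nearly linear in $d$ suffices when exploratory data are supplied, while an agent that must explore needs nearly quadratic memory to escape the exponential cost of dithering. The lower bounds are unconditional, and the exponent 2 is optimal.

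## 1. Introduction

A reinforcement learning (RL) agent learns only about the parts of its environment that it manages to reach. When rewards are sparse, reaching them is most of the difficulty. Dithering rules such as $\epsilon$-greedy leave this to chance, and with $A$ actions they may need about $A^H$ episodes to find a reward that lies $H$ steps away.

Directed exploration avoids this cost by keeping a record of what has been tried. In a finite MDP the record is cheap. Choshen et al. (2018) keep it in a second value function, the $E$-values. Oh and Iyengar (2018) combine $E$-values with Delayed Q-learning (Strehl et al., 2006) and give a PAC-MDP bound for an agent that stores a constant number of Q-tables.

The main attraction of $E$-values is that they can be approximated in the same way as any other value function. Several other methods also store their record in a model of about the size of the value network (Bellemare et al., 2016; Burda et al., 2019; Ash et al., 2022). This raises a basic question. If a class of problems is learnable with a $d$-parameter value function, can it be explored with memory close to $d$?

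We show that it cannot, even when the value function is linear or a single neuron. The agent may compute without limit, and we restrict only the number of bits that it carries from one step to the next. With $d^{2-\omega}$ bits, for any fixed $\omega>0$, it earns no reward for superpolynomially many steps. With about $d^2$ bits, polynomially many steps suffice. In the one-neuron case the extra memory is needed for exploration alone, since stochastic gradient descent finds a near-optimal policy from exploratory data in nearly linear memory.

## 2. Preliminaries

### 2.1 Markov decision processes

An episode has $H$ steps, each offering $A$ actions, and pays a reward in $\{0,1\}$ at its last step. In state $s$ the agent sees the step number and a feature vector $\phi(s,a)$ for every action. Features and weight vectors have dimension $d+1$ and Euclidean norm at most $B$. We write $Q_h^*$ for the optimal action values and $V^*$ for the optimal expected reward of an episode.

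The MDP has *$r$ latent states* if, for each $h$, there are distributions $D_{h,1},\dots,D_{h,r}$ such that every transition law into step $h$ is a mixture of them. For $h=1$ the condition applies to the initial law. The agent does not know these distributions and does not see which one was used. We consider two classes.

* **Linear values.** The MDP has $r$ latent states, and $Q_h^*(s,a)=\langle w_h,\phi(s,a)\rangle$ at all reachable states.
* **One neuron.** Let $\sigma(z)=\min\{1,\max\{0,z\}\}$. The next state is drawn from $D_{h+1,1}$ with probability $\sigma(\langle w_h,\phi(s,a)\rangle)$, and from $D_{h+1,2}$ otherwise. At step $H$, the same expression is the probability of a reward.

In the second class, every Bellman backup and the action values of every policy have the form $\alpha_h+\beta_h\sigma(\langle w_h,\phi\rangle)$. This value class is therefore Bellman complete.

### 2.2 Sample complexity and memory

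**Definition 1.** An agent has *$M$ bits of memory* if it carries one of at most $2^M$ memory states from each step to the next. Its action and its next memory state may be arbitrary measurable functions of the time, the memory state, the current observation, the previous reward and a free random string.

Repeating the episodes forever with discount $\gamma=1-1/H$ gives a discounted MDP. The *sample complexity of exploration* (Kakade, 2003) bounds, with probability $1-\delta$, the number of steps at which the agent's expected discounted return is more than $\epsilon$ below optimal. An agent is *PAC-MDP* on a class if this bound is polynomial in $d,A,H,r,B,1/\epsilon$ and $\ln(1/\delta)$. The notation $\widetilde O$ hides logarithmic factors in the parameters and in $1/\delta$.

### 2.3 Previous results

Both classes have Bellman rank at most $r$, so OLIVE (Jiang et al., 2017) learns them from polynomially many episodes. With linear $Q^*$ and no further structure, exponentially many samples can be necessary regardless of memory (Weisz et al., 2021; Wang et al., 2021). We borrow from those constructions the device of geometrically shrinking features. For linear MDPs, where the transitions themselves are linear in the features, Zanette and Wainwright (2022) explore with $\widetilde O(d^3H^2)$ storage.

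The closest result to ours is that of Golowich et al. (2024). They separate exploration from regression in running time, under a cryptographic assumption. Sun et al. (2019) separate model-based from model-free RL by restricting what the agent sees of a state. Our separation concerns memory and needs neither a hardness assumption nor a restricted view.

Raz (2016) proved that learning parities requires quadratic memory or exponentially many samples. Placing a parity in the reward transfers this bound to RL, but then the value function is already hard to fit from labelled data. Our value functions are easy to fit.

Our proof uses the truncation and high-moment potential of Raz (2017) and Garg et al. (2018). It hides a direction by Gaussian quadrature, following Diakonikolas et al. (2017). Dudeja and Hsu (2024) prove memory bounds for related hidden-direction problems with weak signals. The ingredient we add is a one-sided moment inequality (Lemma 3), which replaces the two-sided extractor condition of Garg et al.

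### 2.4 $E$-values

$E$-values start at 1 and are trained as the action values of a copy of the MDP with no rewards:

$$E(s_t,a_t)\leftarrow(1-\alpha_E)E(s_t,a_t)+\alpha_E\gamma_E E(s_{t+1},a_{t+1}).$$

The agent favors actions whose $E$-value is still large. If $Q$ and $E$ each have $O(d)$ weights of polylogarithmic precision, the agent has $\widetilde O(d)$ bits of memory. Our lower bounds cover it for every choice of bonus, learning rate, delay and $\gamma_E$. They also cover ensembles of $d^{0.99}$ such models and replay buffers of $d^{0.99}$ feature vectors.

## 3. Hidden Chains

Our hard instances are chains in which the agent cannot tell how far it has advanced. Each is indexed by a secret $x\in\{\pm1\}^d$, and we put $w_x=x/\sqrt d$. A state displays a matrix $X\in\mathbb R^{A\times d}$ with one row $X_a$ for each action. The effect of action $a$ depends only on its *height* $y_a=\langle X_a,w_x\rangle$.

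Throughout, $d$ is sufficiently large. Fix integers $A,m$ and a real number $\eta$ with

$$\ln d\le A\le d^{1/4},\qquad 1\le m\le\frac{\ln A}{100},\qquad d^{-1/4}\le\eta\le\frac1{64},\tag{1}$$

and set $\Theta=\sqrt{\ln A}$ and $\lambda=\eta^m$.

A *type* is either a number $\theta\in[10\sqrt m,\Theta]$, whose *band* is $[\theta,\theta+1]$, or the symbol $\bot$, whose band is empty. For each type we build a probability density $g_\theta$ in three steps.

1. Keep the standard normal measure on the band.
2. Replace the rest of that measure by its $m$-point Gauss quadrature, the positive measure on $m$ points with the same moments up to order $2m-1$.
3. Add independent, centered uniform noise of half-width $\lambda/(2\Theta+4)$.

Let $g_0$ be the standard normal density and put $f_\theta=g_\theta/(Z_\theta g_0)$. The constant $Z_\theta$ is chosen so that $f_\theta$ has mean one under $N(0,1+\eta)$. Let $\mathcal N$ be the law of an $A\times d$ matrix with independent $N(0,1+\eta)$ entries. The observation law $D_{\theta,x}$ has density

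$$L_\theta(X,x)=\prod_{a=1}^A f_\theta(\langle X_a,w_x\rangle)$$

with respect to $\mathcal N$.

Lemma 1 shows that every height lies in $[-5\sqrt m,5\sqrt m]$ or, when $\theta\ne\bot$, in $[\theta-1,\theta+2]$. It also shows that a state of type $\theta\neq\bot$ almost always offers a height in the second interval.

To keep the features bounded, the MDPs below make one change to $D_{\theta,x}$. If the component of a row orthogonal to $w_x$ has norm above $3\sqrt d$, that component is replaced by zero. This leaves the heights unchanged and allows $B=5\sqrt d$.

### 3.1 Transition Rules

**The one-neuron chain.** There are two latent states, of types $\Theta$ and $\bot$, and each episode starts in the first. The features are $(X_a,1)$ and the weight vector is $(w_x,\,2-\Theta)$. An action of height at least $\Theta-1$ therefore leads to type $\Theta$, and every other action leads to $\bot$. The reward is earned exactly when all $H$ chosen heights are at least $\Theta-1$.

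**The linear chain.** Put $\Delta=10\sqrt m$ and $J=\lfloor\Theta/\Delta\rfloor$, and assume $J\ge20$. Level $i\in\{1,\dots,J\}$ has type $\theta_i=i\Delta$. Let $\bar\theta_i$ be the expectation of $\max_a y_a$ at level $i$, and let $\rho=(1+3/J)^{-1}$. Episodes start at level 1. At step $h$ the features are

$$\phi(s,a)=\frac{\rho^{h-1}}{3\theta_J}\,(X_a,\theta_J).$$

There are two further states, *win* and *lose*, with features $(0,1)$ and $(0,0)$. Both are absorbing until the episode ends. Write $Q_h(s,a)=\langle(w_x,1),\phi(s,a)\rangle$.

Suppose the agent is at one of the levels at a step $h<H$ and chooses an action of height $y$. Define $y^+=(\theta_J+y)/\rho-\theta_J$.

* If $y^+\le\bar\theta_J$, choose $i$ with $\bar\theta_i\le y^+\le\bar\theta_{i+1}$. The next level is $i$ or $i+1$, with probabilities that make the mean of $\bar\theta$ equal to $y^+$.
* Otherwise the agent *exits*. It moves to *win* with probability $Q_h(s,a)$ and to *lose* with the remaining probability.

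At step $H$ the reward is 1 with probability $Q_H(s,a)$. The Appendix verifies that these rules are well defined and that $Q_h=Q_h^*$.

### 3.2 Main Theoretical Results

All proofs are in the Appendix. In Theorems 1 and 2 the probability includes a uniformly random choice of $x$.

**Theorem 1 (linear values).** *For every $\omega\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. There is a family of MDPs with linear values, indexed by $x\in\{\pm1\}^d$, with $A\le d^{\omega/5}$, $H=\lceil\ln^2d\rceil$, $r\le\ln d$ and $V^*\ge1/4$. Let $T=\lfloor\exp(c\ln^{4/3}d)\rfloor$. Any agent with at most $d^{2-\omega}$ bits of memory earns a reward within $T$ steps with probability at most $1/T$.*

**Corollary 1.** *On the discounted version of this family, any such agent has sample complexity at least $\sqrt T$ for $\epsilon=1/25$ and $\delta=1/2$. In particular, it is not PAC-MDP.*

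**Theorem 2 (one neuron).** *Let $d$ be large, $\ln d\le A\le d^{1/4}$ and $1000\le H\le\frac14\ln d$. There is a family of one-neuron MDPs, indexed by $x\in\{\pm1\}^d$, with $V^*\ge0.9$ and the following property. Let $T=\lfloor A^{H/400}\rfloor$. Any agent with*

$$M\le\frac{10^{-7}d^2}{e^{3H}A\ln^2d}$$

*bits of memory earns a reward within $T$ steps with probability at most $1/T$.*

The next theorem shows that the exponent 2 cannot be raised, and that for one neuron the memory is spent on exploration. Both parts adapt known algorithms, and we prove them in order to account for their storage.

**Theorem 3.** *An $\epsilon$-optimal policy can be found with probability $1-\delta$ in each of the following ways.*

*(a) In either class, with $\widetilde O(d)\cdot\mathrm{poly}(A,H,r,1/\epsilon)$ episodes and $\widetilde O(d^2)\cdot\mathrm{poly}(A,H,r,1/\epsilon)$ bits.*

*(b) In the one-neuron class, with $\widetilde O(\mathrm{poly}(A,H,B,\kappa,1/\epsilon))$ episodes and $\widetilde O(dH)$ bits, provided the agent may run a supplied policy $\mu$ with coverage $\kappa$. This means that, at every step, the state law of an optimal policy is at most $\kappa$ times that of $\mu$.*

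The uniform policy always has $\kappa\le A^H$, so the number of steps in Theorem 2 is optimal up to the constant in the exponent and a factor polynomial in $d$. Table 1 summarizes one choice of parameters.

**Table 1.** One-neuron MDPs with $A=\lceil\ln d\rceil$, $H=\lfloor\frac\omega4\ln d\rfloor$, $B=5\sqrt d$ and small constant $\epsilon$.

| Source of data | Memory in bits | Episodes |
|---|---|---|
| Supplied policy with $\kappa=\mathrm{poly}(d)$ | $\widetilde O(d)$ | $\mathrm{poly}(d)$ suffice |
| Dithering | $\widetilde O(d)$ | $A^{O(H)}$ suffice |
| Any exploration rule | $d^{2-\omega}$ | $A^{\Omega(H)}=d^{\Omega(\ln\ln d)}$ are needed |
| Optimistic elimination | $\widetilde O(d^2)$ | $\widetilde O(d)$ suffice |

## 4. Conclusion

In a finite MDP, an agent can direct its exploration with a record as small as its value function. We have shown that with function approximation the record may have to be nearly quadratically larger, whatever form it takes. A PAC-MDP theorem for approximate $E$-values therefore needs structure beyond few latent states combined with linear $Q^*$ or with Bellman completeness.

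Our bounds are asymptotic, and we have not optimized their constants. They do not apply to linear MDPs. They also use a number of actions that grows with $d$, and we leave the case of two actions open.

## A. Analysis

Both lower bounds follow from one statement about a process without rewards. We state it first, prove it through four lemmas, and then derive the results of Section 3.2.

**Definition 2.** In a *hidden process*, $x$ is uniform on $\{\pm1\}^d$. A hidden variable $i_t$ takes values in a finite set, each value has a type $\theta(i_t)$, and $i_1$ is fixed. At time $t$ the agent sees a fresh matrix $X_t\sim D_{\theta(i_t),x}$, chooses $a_t$ and updates its memory. Then $i_{t+1}$ is drawn from a kernel that may depend on $(t,x,i_t,X_t,a_t)$. A step is *high* if the chosen action has height at least $\Theta/2$.

**Theorem 4.** *Assume (1), $M\le10^{-7}\eta^3d^2/(A\ln^2d)$ and $1\le T\le1/(4A\lambda)$. In any hidden process, the probability that an agent with $M$ bits makes $j$ consecutive high steps within its first $T$ steps is at most $TA^{-j/40}+e^{-\sqrt d}$.*

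The reason is that partial knowledge of $x$ acts on the heights like an unknown shift. Our densities are built so that no shift, however large, raises the expected likelihood noticeably above one. Part (b) of the first lemma expresses this. Below, $G$ is a standard normal variable.

**Lemma 1.** *For every type $\theta$:*

*(a) $f_\theta\le\exp(\ln^2d)$, and $f_\theta$ vanishes outside $[-5\sqrt m,5\sqrt m]\cup[\theta-1,\theta+2]$. The second interval is absent for $\theta=\bot$.*

*(b) $\mathbb E\big[f_\theta(u+G)e^{\tau(u+G)}\big]\le e^{3\lambda+\tau u+\tau^2/2}$ for all real $u$ and $\tau$.*

*(c) If $\theta\ne\bot$ and $X\sim D_{\theta,x}$, then $\max_ay_a\ge\theta-1$ with probability at least $1-\exp(-A^{1/3})$.*

*Proof.* Let $\nu$ be the standard normal measure with the band removed. Let $P$ be a polynomial of degree below $m$, with norms taken under the standard normal law. Gaussian hypercontractivity states that $\|P\|_4^2\le3^{m-1}\|P\|_2^2$. By Cauchy–Schwarz, the band contributes at most $3^{m-1}e^{-\theta^2/4}\|P\|_2^2$ to $\|P\|_2^2$, so $\int P^2d\nu\ge\|P\|_2^2/2$. The Hermite recurrence gives $\|yP\|_2\le2\sqrt m\|P\|_2$.

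Each quadrature node equals $\int yP^2d\nu/\int P^2d\nu$, where $P$ is its Lagrange polynomial. Hence every node has absolute value at most $4\sqrt m$. The added noise is smaller than 1, which proves the claim about the support.

Let $Y$ have the law obtained before the noise is added. Gauss quadrature underestimates the integral of $e^{uy}$, because this function lies above its Hermite interpolant of degree $2m-1$ at the nodes. Thus $\mathbb Ee^{uY}\le e^{u^2/2}$. The exponential also lies above its Taylor polynomial of degree $2m-1$, and $Y$ has normal moments up to that order. Therefore

$$\mathbb Ee^{uY}\ge\sum_{l<m}\frac{(u^2/2)^l}{l!}\ge e^{u^2/2}\Big(1-\frac{(u^2/2)^m}{m!}\Big).$$

Put $\Lambda(u)=e^{-u^2/2}\int e^{uy}g_\theta(y)\,dy$. The noise multiplies $\mathbb Ee^{uY}$ by a factor between $1$ and $e^{|u|\lambda/(2\Theta+4)}$. For $|u|\ge2\Theta+4$, the support bound alone gives $\Lambda(u)\le1$. So for all $u$,

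$$1-\frac{(u^2/2)^m}{m!}\le\Lambda(u)\le e^\lambda .$$

Direct integration gives

$$\mathbb E\big[f_\theta(u+G)e^{\tau(u+G)}\big]=Z_\theta^{-1}\Lambda(u+\tau)\,e^{\tau u+\tau^2/2}.$$

Taking $\tau=0$ and averaging over $u\sim N(0,\eta)$ shows that $Z_\theta=\mathbb E\Lambda(u)$. Since $\mathbb E(u^2/2)^m/m!\le\eta^m$, we have $1-\lambda\le Z_\theta\le e^\lambda$. This proves (b).

The noise ensures $g_\theta\le(\Theta+2)/\lambda$, and $1/g_0\le3A$ on the support. With (1), this gives the bound on $f_\theta$ in (a).

Finally, the $N(0,1+\eta)$ density is at least $g_0/\sqrt{1+\eta}$. Each of the $A$ independent heights is therefore at least $\theta-1$ with probability at least $g_0(\Theta+1)/2\ge A^{-2/3}$. This proves (c). ∎

Call a distribution on $\{\pm1\}^d$ *flat* if no point has probability above $e^{\eta d/64}2^{-d}$. Independent draws from a flat distribution may share a common direction, so their Gram matrix can have a large top eigenvalue. We need to control only the bottom one.

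**Lemma 2.** *Let $x_1,\dots,x_p$ be independent draws from a flat distribution, and let $\Gamma_{ii'}=\langle x_i,x_{i'}\rangle/d$. Then $\Gamma\succeq(1-\eta/2)I$ except with probability at most $2(24p/\eta)^pe^{-\eta^2d/1024}$.*

*Proof.* Let $b_{il}$ be the conditional mean of $x_i(l)$ given the earlier coordinates of $x_i$. For a random sign $z$ with mean $b$,

$$\mathbb E(1+bz)^{-1/2}=\tfrac12\big(\sqrt{1+b}+\sqrt{1-b}\big)\le e^{-b^2/8}.$$

The product $R_i=\prod_l(1+b_{il}x_i(l))$ is $2^d$ times the probability of $x_i$, so $R_i\le e^{\eta d/64}$. Iterating the display gives $\mathbb E[R_i^{-1/2}\exp(\sum_lb_{il}^2/8)]\le1$. By Markov's inequality,

$$\mathbb P\Big(\sum_lb_{il}^2>\eta d/8\Big)\le e^{-\eta d/128}.\tag{2}$$

Fix a unit vector $c\in\mathbb R^p$. Put $S_l=\sum_ic_ix_i(l)$ and $s_l=1-\sum_ic_i^2b_{il}^2$. Let $\mathbb E_l$ denote expectation given the first $l-1$ coordinates of all the draws. Under this conditioning the signs $x_i(l)$ are independent, so for real $u$,

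$$|\mathbb E_le^{\mathrm iuS_l}|\le\exp\Big(-\frac12\sum_i(1-b_{il}^2)\sin^2(uc_i)\Big)\le1-\frac{u^2s_l}2+\frac{7u^4}{24}.$$

The last step uses $z^2-z^4/3\le\sin^2z\le z^2$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Averaging over $u=\sqrt{2t}\,G$ gives

$$\mathbb E_le^{-tS_l^2}\le e^{-ts_l+4t^2}\qquad(t>0).$$

If the event in (2) occurs for no $i$, then $\sum_ls_l\ge(1-\eta/8)d$. Multiply the last display over $l$ and apply Markov's inequality with $t=\eta/64$. The probability that this lower bound holds together with $\sum_lS_l^2\le(1-\eta/4)d$ is at most $e^{-\eta^2d/1024}$.

Now $c^\top\Gamma c=\sum_lS_l^2/d$ and $\|\Gamma\|\le p$. Take a net of the unit sphere with radius $\eta/(8p)$ and size at most $(24p/\eta)^p$. Moving to the nearest net point changes $c^\top\Gamma c$ by at most $\eta/4$. A union bound over the net, and over $i$ in (2), completes the proof. ∎

From now on let

$$k=\Big\lfloor\frac{\eta^2d}{10^4A\ln^2d}\Big\rfloor,\qquad K=e^{\eta d/200}.$$

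For large $d$, (1) gives $k\ge32$ and $1/\lambda\le\exp(\ln^2d)\le\sqrt K$. We write $\mathbb E_x$ for the uniform average over $x$.

**Lemma 3.** *Let $\chi(x,i)\ge0$ satisfy $\sum_i\chi(x,i)\le K$ for all $x$, and let $b=\mathbb E_x\sum_i\chi(x,i)$. For every action $a$, integer $1\le p\le k$ and $\tau\in[0,\Theta]$,*

$$\Big\|\mathbb E_x\sum_i\chi(x,i)L_{\theta(i)}(X,x)\,e^{\tau\langle X_a,w_x\rangle}\Big\|_{L^p(\mathcal N)}\le\Big(b+\frac1K\Big)\exp\Big(4A\lambda+\frac{\tau^2(1+p\eta)}2\Big).$$

*Proof.* Add $1/K$ to $\chi(\cdot,i)$ for one value of $i$, which can only increase the left side. Divide by $b+1/K$. The result defines a probability distribution on pairs $(x,i)$. Its $x$-marginal is flat, because $K^2+1\le e^{\eta d/64}$.

Expand the $p$-th power using independent draws $(x_l,i_l)$, $l\le p$, from this distribution. We must bound the average over these draws of

$$W=\mathbb E_{X\sim\mathcal N}\prod_{l\le p}L_{\theta(i_l)}(X,x_l)\,e^{\tau\langle X_a,w_{x_l}\rangle}.$$

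Suppose $\Gamma\succeq(1-\eta/2)I$. Then $C=(1+\eta)\Gamma-I$ is positive semidefinite with diagonal entries $\eta$. The $p$ projections of a row of $X$ have the law of $(u_l+G_l)_{l\le p}$, where $u\sim N(0,C)$ and the $G_l$ are independent standard normals, independent of $u$.

The rows are independent. For each row, condition on $u$ and apply Lemma 1(b) to each of its $p$ factors. Only row $a$ carries the exponential tilt, and $\mathrm{Var}(\sum_lu_l)\le p^2\eta$. Hence

$$W\le\exp\big(3A\lambda p+p\tau^2/2+p^2\eta\tau^2/2\big).$$

For any other $\Gamma$, Lemma 1(a) gives $W\le\exp(2pA\ln^2d)$. By Lemma 2, these draws contribute at most

$$2(24k/\eta)^k\exp\big(2kA\ln^2d-\eta^2d/1024\big)\le e^{-\eta^2d/2000}\le\lambda .$$

Add the two contributions and take the $p$-th root. ∎

We now follow an agent satisfying the hypotheses of Theorem 4. By conditioning on its random string, we may assume that it is deterministic. Let $v_t$ be its memory before it sees $X_t$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to a reference run in which the $X_t$ are independent draws from $\mathcal N$.

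We stop the true run as soon as the memory carries too much evidence about the true secret. Recursively define

$$\psi_t(v,x,i)=\frac{\mathbb P(\text{not stopped before }t,\ v_t=v,\ i_t=i\mid x)}{\mathbb P_0(v_t=v)},\qquad\psi_t(v,x)=\sum_i\psi_t(v,x,i),$$

and stop at time $t$ if $\psi_t(v_t,x)>K$. Memory states of reference probability zero also have true probability zero, and we omit them. Put $\tilde\psi_t(v,x,i)=\psi_t(v,x,i)\mathbf 1\{\psi_t(v,x)\le K\}$. Summing over $i_{t+1}$ removes the hidden kernel, so

$$\psi_{t+1}(v_{t+1},x)=\mathbb E_0\Big[\sum_i\tilde\psi_t(v_t,x,i)L_{\theta(i)}(X_t,x)\,\Big|\,v_{t+1}\Big].\tag{3}$$

**Lemma 4.** *For each $t\le T$, the run stops at time $t$ with probability at most $36K^{-1/4}$.*

*Proof.* For a fixed set $U\subseteq\{\pm1\}^d$, let $b_t^U(v)=\mathbb E_x[\psi_t(v,x)\mathbf 1_U(x)]$. Apply conditional Jensen to (3), then Lemma 3 with $\tau=0$ and $p=k$, then Minkowski's inequality. With norms taken under $\mathbb P_0$, this gives

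$$\|b_{t+1}^U\|_k\le e^{4A\lambda}\big(\|b_t^U\|_k+1/K\big).$$

We have $b_1^U=2^{-d}|U|$, $4A\lambda T\le1$ and $T\le\sqrt K$. Hence

$$\|b_t^U\|_k\le e\big(2^{-d}|U|+K^{-1/2}\big).\tag{4}$$

Let $U_v=\{x:\psi_t(v,x)>K\}$. The stopping probability is $\sum_v\mathbb P_0(v_t=v)\,b_t^{U_v}(v)$. Write $b(v)=\mathbb E_x\psi_t(v,x)$. By (4) applied to the whole cube, the states with $b(v)>\sqrt K$ contribute at most $\mathbb E_0b^2/\sqrt K\le30/\sqrt K$.

For every other state, Markov's inequality gives $2^{-d}|U_v|\le K^{-1/2}$. Applying (4) to the fixed set $U_v$ yields

$$\mathbb P_0(v_t=v)\,b_t^{U_v}(v)^k\le(2e/\sqrt K)^k.$$

There are at most $2^M$ states. By Hölder's inequality they contribute at most $2^{M/k}\cdot2e/\sqrt K$ in total. The bound on $M$ gives $M\le k\eta d/800$, so $2^{M/k}\le K^{1/4}$. The lemma follows. ∎

*Proof of Theorem 4.* Enlarge $i_t$ so that it records the current number of consecutive high steps. Let $z_{t,l}$ be the probability that the run is not stopped before time $t$ and that the $l$ steps preceding $t$ are high.

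Fix a memory state $v$. Let $\chi$ be the part of $\tilde\psi_t(v,\cdot,\cdot)$ on which those $l$ steps are high, and let $b_v$ be its mass. Set $\tau=\Theta/2$, and let $F_a(X)$ be the function inside the norm in Lemma 3.

Since $\mathbf 1\{y\ge\tau\}\le e^{\tau y-\tau^2}$, the mass that makes one more high step is at most $e^{-\tau^2}\mathbb E_{\mathcal N}\max_aF_a$, whichever action the agent chooses. Lemma 3 with $p=32$ bounds this by

$$e^{-\tau^2}A^{1/32}\max_a\|F_a\|_{32}\le e\,A^{1/32}e^{-\tau^2/4}\Big(b_v+\frac1K\Big)\le A^{-1/40}\Big(b_v+\frac1K\Big).$$

Here we used $32\eta\le1/2$, $4A\lambda\le1$ and $e^{-\tau^2/4}=A^{-1/16}$.

Averaging over $v$ under $\mathbb P_0$ gives $z_{t+1,l+1}\le A^{-1/40}(z_{t,l}+1/K)$. Since $z_{t,0}\le1$, it follows that $z_{t,j}\le A^{-j/40}+1/K$. Sum over the possible last steps of the streak and add the stopping probabilities from Lemma 4. The total is at most $TA^{-j/40}+37TK^{-1/4}$, and the second term is at most $e^{-\sqrt d}$. ∎

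In the MDPs of Section 3, a chi-square tail bound shows that each row is altered with probability at most $e^{-d}$. We may therefore ignore the alteration for $T$ steps at a cost of $TAe^{-d}$ in probability.

*Proof of Theorem 1.* Use the linear chain with

$$A=\lfloor d^{\omega/5}\rfloor,\qquad\eta=d^{-\omega/5},\qquad m=\lfloor(\ln A)^{1/3}\rfloor.$$

For large $d$, (1) holds and $d^{2-\omega}$ meets the memory condition of Theorem 4. Also $J\sim(\ln A)^{1/3}/10$, so there are $J+2\le\ln d$ latent states.

*The chain is well defined.* Lemma 1(a) and (c) give $|\bar\theta_i-\theta_i|\le2$. As $\Delta\ge10$, the $\bar\theta_i$ are increasing. Every height lies in $[-\Delta/2,\theta_J+2]$, so $0\le Q_h\le1$. Moreover $y^+=y+3\Delta+3y/J$, which gives

$$\bar\theta_1\le y^+\le y+7\Delta.$$

*Its values are linear.* If the action does not exit, then

$$\mathbb E\max_{a'}Q_{h+1}(s',a')=\frac{\rho^h(\theta_J+y^+)}{3\theta_J}=Q_h(s,a).$$

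The optimality equation holds by definition at exits, at *win* and *lose*, and at step $H$. Thus $Q_h=Q_h^*$. In particular, every initial state has value at least $(\theta_J-\Delta/2)/(3\theta_J)\ge1/4$.

*An exit requires a streak.* After a non-exiting action of height $y$, every height in the next state is at most $y^++\Delta+4\le y+9\Delta$. The heights at the first step are at most $2\Delta$. An exit requires height at least $\theta_J-8\Delta$. Put $j=\lfloor J/20\rfloor$. Working backwards from an exit, we find $j$ consecutive chosen heights, ending with the exit, that are all at least

$$\theta_J-9j\Delta\ge0.55\,\theta_J\ge\Theta/2.$$

*Rewards are rare.* Modify the chain so that an exit leads to level $J$ and all rewards are reported as zero. Apart from the altered rows, this is a hidden process. It can be coupled to agree with the real chain until the first exit or reward. An episode without an exit pays with probability at most $\rho^{H-1}$.

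Choose $c$ so that $T\le A^{j/100}$. Since $1/\lambda\ge A^m$ and $j\le m$, we have $T\le1/(4A\lambda)$. By Theorem 4, the probability of a reward within $T$ steps is at most

$$TA^{-j/40}+e^{-\sqrt d}+TAe^{-d}+T\rho^{H-1}.$$

The first term is at most $T^{-3/2}$, and $\rho^{H-1}=\exp(-\Omega(\ln^{5/3}d))$. The sum is at most $1/T$ for large $d$. ∎

*Proof of Corollary 1.* The discounted optimal action values equal $\gamma^{H-h}Q_h^*$ plus a constant that depends on $h$ but not on $x$. They remain linear after rescaling the features and adding that constant to the last coordinate. At the start of an episode, the optimal value is at least $\gamma^{H-1}/4\ge1/11$. An agent that is $1/25$-optimal there has value at least $1/20$.

Consider the first $\lfloor\sqrt T\rfloor+1$ episode starts. At each such time $t$, Theorem 1 bounds the agent's expected value by $H(1/T+\gamma^{T-t})\le2H/T$. By Markov's inequality and a union bound, its value is below $1/20$ at all of them with probability $1-O(H/\sqrt T)>1/2$. This holds on average over $x$, and hence for some $x$. ∎

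*Proof of Theorem 2.* Use the one-neuron chain with $\eta=e^{-H}$ and $m=\lfloor\ln A/100\rfloor$. Then (1) holds. We have $\lambda\le A^{-H/200}$, so $4A\lambda T\le1$. Lemma 1(c) gives $V^*\ge1-H\exp(-A^{1/3})\ge0.9$.

Apart from the altered rows, the chain agrees with a hidden process until the first reward. That reward requires $H$ consecutive high steps. By Theorem 4, its probability is at most $TA^{-H/40}+e^{-\sqrt d}+TAe^{-d}\le1/T$. ∎

*Proof of Theorem 3(a).* We follow OLIVE (Jiang et al., 2017), running at most $N=\widetilde O(rH)$ rounds with accuracy $\xi=\epsilon/(4H\sqrt{4r+16N})$.

Round all features and parameters to $O(\ln(dB/\xi))$ bits per coordinate, and clip the predictions to $[0,1]$. This gives a finite class $\mathcal Q$ with $\ln|\mathcal Q|=\widetilde O(dH)$, containing some $q^\circ$ within $\xi$ of $Q^*$. For $q\in\mathcal Q$, let $\pi_q$ be its greedy policy, let $q_h(s)=\max_aq_h(s,a)$, and let $q_{H+1}=0$. Define

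$$\mathcal E_h(q',q)=\mathbb E\big[q'_h(s_h)-r_h-q'_{h+1}(s_{h+1})\big],$$

where $\pi_q$ generates $s_h$, $\pi_{q'}$ chooses $a_h$, and $r_h$ is the reward at step $h$. The latent states give a factorization $\mathcal E_h(q',q)=\langle z_h(q),e_h(q')\rangle$, where $z_h(q)\in\mathbb R^r$ is a probability vector and $\|e_h(q')\|_\infty\le2$. Also $|\mathcal E_h(q^\circ,q)|\le2\xi$, and telescoping gives

$$\mathbb Eq_1(s_1)-V^{\pi_q}=\sum_h\mathcal E_h(q,q).$$

Store $n=\widetilde O(A^2dH/\xi^2)$ initial states and use them to estimate every $\mathbb Eq_1(s_1)$. Each round then proceeds as follows.

1. Choose the surviving $q$ with the largest estimate, and run $\pi_q$ for $n$ episodes.
2. If the mean reward is at most $\epsilon/2$ below the estimate, return $\pi_q$.
3. Otherwise, for each $h$, store $n$ transitions obtained by following $\pi_q$ and acting uniformly at step $h$. Estimate every $\mathcal E_h(q',q)$ by importance weighting, and eliminate $q'$ if some estimate exceeds $3\xi$ in absolute value.

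By Hoeffding's inequality, all estimates are accurate to $\xi$ with probability $1-\delta$. On this event $q^\circ$ always survives, and a returned policy has value at least $V^*-\epsilon/2-3\xi\ge V^*-\epsilon$.

In a round that does not return, $\mathcal E_h(q,q)\ge\epsilon/(4H)$ for some $h$. Let $\Sigma_h=\xi^2I+\sum z_hz_h^\top$, summed over the earlier rounds. Because $q$ has survived,

$$\|e_h(q)\|_{\Sigma_h}^2\le(4r+16N)\xi^2=(\epsilon/4H)^2.$$

Cauchy–Schwarz gives $\|z_h(q)\|_{\Sigma_h^{-1}}\ge1$, so the round at least doubles $\det\Sigma_h$. There can be at most $rH\log_2(1+N/\xi^2)$ doublings, which is less than $N$ for a suitable $N=\widetilde O(rH)$.

The stored data determine the survivors. They consist of $O(NHn)$ transitions of $\widetilde O(Ad)$ bits each, which gives both bounds. ∎

*Proof of Theorem 3(b).* We combine backward policy search (Bagnell et al., 2003) with the GLMtron update (Kakade et al., 2011). Let $\xi>0$ be an accuracy to be fixed below.

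Suppose the policy $\pi$ is already fixed after step $h$. Follow $\mu$ until step $h$, act uniformly there, follow $\pi$ afterwards, and observe the return $R$. Its conditional mean is $Q_h^\pi=\alpha+\beta\sigma(\langle w_h,\phi\rangle)$ for some $\alpha\in[0,1]$ and $\beta\in[-1,1]$.

For each $(\alpha',\beta')$ on a grid of spacing $\xi$ in these ranges, put $q_u=\alpha'+\beta'\sigma(\langle u,\phi\rangle)$. Starting from $u=0$, make $\lceil\xi^{-2}\rceil$ updates

$$u\leftarrow u+\xi\,\mathrm{sgn}(\beta')(R-q_u)\phi,$$

each followed by projection onto the ball of radius $B$. Since $\sigma$ is nondecreasing and 1-Lipschitz,

$$\mathrm{sgn}(\beta')(q_{w_h}-q_u)\langle w_h-u,\phi\rangle\ge(q_{w_h}-q_u)^2.$$

At the grid point nearest to $(\alpha,\beta)$, one update therefore changes $\mathbb E\|u-w_h\|^2$ by at most

$$-2\xi\,\mathbb E(q_{w_h}-q_u)^2+O(B^2\xi^2).$$

Rounding the stored vectors to Euclidean precision $\xi^3$ is absorbed in the last term. Summing over the updates shows that a uniformly chosen iterate has expected squared error $O(B^2\xi)$ against $Q_h^\pi$.

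Repeat this $O(\ln(H/\delta))$ times for each grid point. Test each candidate on $\widetilde O(\xi^{-2})$ fresh episodes and keep the one with the least squared loss. With probability $1-\delta/H$, it has squared error $O(B^2\xi)$. Let $\pi$ be greedy for it at step $h$.

The performance difference identity and the coverage of $\mu$ now give

$$V^*-V^\pi=O\big(H\sqrt{\kappa AB^2\xi}\big),$$

which is at most $\epsilon$ for an inverse-polynomial $\xi$. Candidates are processed one at a time, so the agent stores $H+O(1)$ vectors of $\widetilde O(d)$ bits each. ∎
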